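# RECOVERING EDGES WITH AND WITHOUT ANISOTROPIC SMOOTHING: A THRESHOLD AT THE RADON TRANSFORM

Claude

*Autonomous unpublished manuscript*

An image with a smooth edge is observed in white noise of level $\varepsilon$, through an operator that smooths by $\alpha$ derivatives. The operator is a Bessel potential or the planar Radon transform, which has $\alpha=1/2$. Candès and Donoho suggested that a rate-optimal reconstruction has to average over needles that lie along the edge and have *width* $\approx$ *length*$^2$. We turn this into a statement about arbitrary estimators, using the *effective kernel*, the derivative of the estimator's mean with respect to the image. We then decide it for every $\alpha\ge0$.

For $\alpha<1/2$, which includes denoising, the suggestion is correct. Take an arc of a $C^s$ edge, $s>1$, with nonvanishing contrast, and perturb it slightly at random. Every estimator that is rate-optimal on these images has, at a positive fraction of the points near the edge, a kernel correlated with a needle that follows the edge and has *width* $\approx$ *length*$^s$. The constants degrade only polynomially with the loss of optimality.

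For $\alpha\ge1/2$ the suggestion fails. In tomography, ordinary filtered backprojection followed by a five-point selection rule has mean squared error $O(\varepsilon^{4/5})$ over images that are Lipschitz away from a $C^2$ edge. This is a logarithm better than the curvelet bound. We also find exactly what anisotropy is worth there. For images that are $C^2$ away from a $C^2$ edge, the best risk among estimators whose kernels have directivity at most $D$ is of order $(\varepsilon^2/\log D)^{2/5}$, for $D$ between a constant and $1/\varepsilon$.

*AMS subject classifications.* Primary 62G20, 62C20; secondary 42C40, 44A12, 94A08.

*Key words and phrases.* Edge, Radon transform, deconvolution, parabolic scaling, curvelets, local impulse response, minimax estimation.

## 1. Introduction.

Let $f$ be an image on the unit square that is smooth except for a jump across a curve. We observe

$$Y=Kf+\varepsilon W, \tag{1.1}$$

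where $K$ blurs or projects and $W$ is Gaussian white noise. An estimator is judged by its mean squared error (MSE), $E\|\hat f-f\|_2^2$. Several methods are known to be nearly optimal in this problem. This article asks the converse question: what is an optimal method obliged to do?

### 1.1. *The anisotropy question.*

Candès and Donoho [2] studied Radon data and $C^2$ edges. They proved that curvelet thresholding has MSE $O(\varepsilon^{4/5}\log\varepsilon^{-1})$, and that every estimator has worst-case MSE at least of order $\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$. Both proofs are built from objects of length $\ell$ and width $\ell^2$.

In their Section 9.3 they inferred that such objects are probably indispensable: an optimal method should have to smooth along the edge with a kernel of this shape. On that ground they doubted that existing edge-preserving methods could be optimal.

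They did not formalize the suggestion, and there is an obstacle to doing so. An algorithm whose description mentions no direction may still behave anisotropically when it meets an edge. We need a notion that depends only on the map from data to reconstruction.

### 1.2. *Operators and objects.*

Throughout, $K$ is one of the following:

1. the Bessel potential of order $\alpha\ge0$, with multiplier $m(\xi)=(1+|\xi|^2)^{-\alpha/2}$, so that $\alpha=0$ is denoising;
2. the Radon transform, to which we assign $\alpha=1/2$ and $m(\xi)=|\xi|^{-1/2}$.

After rescaling the Radon transform by a constant, the two norms

$$\|u\|_-^2=(2\pi)^{-2}\int m^2|\hat u|^2,\qquad \|k\|_+^2=(2\pi)^{-2}\int m^{-2}|\hat k|^2$$

are dual to each other, and $\|u\|_-=\|Ku\|$.

For $s>1$, let $\mathcal B^s$ consist of the closed sets $B\subset[1/A,1-1/A]^2$ with the following property. Each boundary point is the origin of Cartesian coordinates in which, for $|y_1|,|y_2|<1/A$, the set is the region under a graph $y_2=b(y_1)$, with $b(0)=b'(0)=0$ and $\|b\|_{C^s}\le A$. For integer $s$, $C^s$ means that the derivatives of order $s-1$ are Lipschitz. We identify $B$ with the binary image $1_B$.

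For $j=1,2$, let $\mathcal F^j$ consist of the images $f=f_1+f_21_B$ supported in the unit square, with $B\in\mathcal B^2$ and $\|f_i\|_{C^j}\le A$. The constant $A$ is fixed and sufficiently large. Then $\mathcal F^1\supset\mathcal F^2\supset\mathcal B^2$, and $\mathcal F^2$ contains any given one of the classes $\mathcal E^2$ of [2].

### 1.3. *The kernel of a nonlinear estimator.*

Add a small perturbation to the true image and record the change in the mean reconstruction at $x$:

$$\frac{d}{dt}\Big|_{t=0}E_{f+tu}\hat f(x)=\int k_{f,x}(y)u(y)\,dy. \tag{1.2}$$

We call $k_{f,x}$ the *effective kernel*. For a linear smoother it is the usual kernel. Because the noise is Gaussian, it exists for every estimator of finite variance, even a discontinuous one.

The *directivity* of a kernel is the peak of its energy per unit angle in the frequency plane, divided by the average over all angles. A radial kernel has directivity 1. A smooth needle has directivity comparable to its aspect ratio. In tomography, directivity measures how unequally the kernel weights the different views.

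### 1.4. *Below the threshold.*

For $\alpha<1/2$, the minimax MSE on $\mathcal B^s$ is of order

$$w=\varepsilon^{2s/(1+s+2s\alpha)}. \tag{1.3}$$

Our main result, Theorem 3, says the following. *Let $\alpha<1/2$. Take an arc of a $C^s$ edge with nonvanishing contrast, and displace it at random by $O(w)$ on intervals of length about $w^{1/s}$. If an estimator has average MSE $O(w)$ on these images, then at a positive fraction of the points near the edge its kernel is correlated with a needle of length about $w^{1/s}$ and width about $w$ that follows the edge.*

Nothing is assumed about how the estimator was built. If its MSE is only $Lw$, with $L$ up to a small power of $1/\varepsilon$, the conclusion survives up to powers of $L$. So it covers methods that lose logarithms.

For $s=2$ the needles have the shape of curvelets. For $s>2$ they bend with the edge, like bandelets [15].

### 1.5. *At and above the threshold.*

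For $\alpha\ge1/2$ no such statement holds. *One radial linear filter followed by a five-point rule has MSE $O(\varepsilon^{2/(2+\alpha)})$ on $\mathcal F^1$, and its kernels have bounded directivity* (Theorem 1). This is the minimax order for $\alpha>1/2$, and it is $\varepsilon^{4/5}$ for the Radon transform. For binary images the threshold is $\alpha=1/2$ at every smoothness $s>1$ (Theorem 2 and Corollary 1).

The Radon transform lies exactly on the threshold, and there anisotropy buys a power of a logarithm (Theorem 4). For $C^2$ edges the full picture is as follows.

| Order | Minimax MSE on $\mathcal B^2$ | Anisotropy required |
|---|---|---|
| $\alpha<1/2$ | $\varepsilon^{4/(3+4\alpha)}$ | aligned needles with *width* $\approx$ *length*$^2$ |
| $\alpha=1/2$ | $(\varepsilon^2/\log\varepsilon^{-1})^{2/5}$ | none for the exponent; for the logarithm, directivity some positive power of $1/\varepsilon$, and any power will do |
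| $\alpha>1/2$ | $\varepsilon^{2/(2+\alpha)}$ | none |

The subject of this article is the last column.

### 1.6. *Earlier work.*

Minimax rates for edges under direct observation are classical [13], and curvelets attain them up to logarithms when $s=2$ [3]. The curvelet bound for tomography was extended to shearlets in [4] and to the three-dimensional X-ray transform in [10], each time with a logarithmic factor. Convex edges in tomography are treated in [8]. A change of regime at order $1/2$ is known for locating a jump in one-dimensional deconvolution [9, 18], and the same mechanism lies behind our threshold.

The evidence for the necessity of anisotropy has come from particular methods. Median filtering [1] and nonlocal means [16] are suboptimal at edges, while an anisotropic form of nonlocal means is nearly optimal [17]. Kadkhodaie, Guth, Simoncelli and Mallat [12] found experimentally that the Jacobians of trained denoisers develop bases adapted to the edges. We know of no earlier theorem that forces such structure on all optimal estimators.

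The derivative (1.2) is the local impulse response of the imaging literature [6], and its use in Cramér–Rao bounds is developed in [11]. Section 5 is related to the van Trees inequality [7], and perturbs edges as in [2, 13]. The five-point rule is one step of the Kramer–Bruckner filter [14]. Locating an edge from local moments goes back to [19].

### 1.7. *Contents.*

Section 2 defines kernels and directivity. Section 3 explains the threshold and records benchmark rates. Section 4 constructs isotropic estimators. Section 5 shows how any accurate estimator responds to a moving edge, and Section 6 deduces the main result. Section 7 treats $\alpha=1/2$, with one construction deferred to the Appendix. Section 8 is a discussion.

Constants $c,C>0$ may change from line to line. They depend only on $\alpha$, $s$, $A$ and the fixed auxiliary functions. The noise level is always sufficiently small.

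## 2. Effective kernels.

If $\|\psi\|_+<\infty$, duality gives a unique $\eta$ in the closed range of $K$ such that $\langle Ku,\eta\rangle=\langle u,\psi\rangle$ for all $u$. Applying the data to $\eta$ gives a statistic

$$Y[\psi]\sim N\big(\langle f,\psi\rangle,\ \varepsilon^2\|\psi\|_+^2\big).$$

For Radon data and translates of a radial $\psi$, this is filtered backprojection. Estimators are jointly measurable in $(x,Y)$ and vanish outside the unit square.

**LEMMA 1.** *Suppose $F=\hat f(x)$ has finite variance under $f$. There is a unique $k=k_{f,x}$ with $\|k\|_+<\infty$ satisfying (1.2) for all bounded, compactly supported $u$. Moreover,*

$$\langle k,u\rangle=\varepsilon^{-1}E_f[F\,W(Ku)],\qquad \varepsilon^2\|k\|_+^2\le\operatorname{Var}_fF. \tag{2.1}$$

*If $F$ is a function of the statistics $Y[\psi]$, with $\psi$ in a finite-dimensional space $V$, then $k\in V$.*

PROOF. Put $\mathcal L(v)=\exp(W(v)-\|v\|^2/2)$. The likelihood ratio of $f+tu$ to $f$ is $\mathcal L(tKu/\varepsilon)$, which is differentiable in $t$ as a map into $L^2$. This gives the formula for the derivative. By Cauchy–Schwarz, the derivative is at most $\varepsilon^{-1}(\operatorname{Var}_fF)^{1/2}\|u\|_-$, so duality gives $k$ and its bound.

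If $u$ annihilates $V$, then $W(Ku)$ is independent of the statistics $Y[\psi]$, $\psi\in V$. Hence $\langle k,u\rangle=0$, and so $k\in V$. □

**DEFINITION.** For a unit vector $e$, put $E_k(e)=\int_0^\infty|\hat k(re)|^2m(re)^{-2}r\,dr$. The directivity $\operatorname{dir}(k)$ is the essential supremum of $E_k$ divided by its mean over the circle, with $\operatorname{dir}(0)=1$. An estimator has *directivity at most $D$* on a class if $\operatorname{dir}(k_{f,x})\le D$ for every $f$ in the class and almost every $x$.

Thus a cone of opening $\delta$ in the frequency plane holds at most a fraction $C\delta\operatorname{dir}(k)$ of the energy $\|k\|_+^2$.

**LEMMA 2.** (a) *Let $V\subset C_c^\infty(\mathbf R^2)$ be finite-dimensional. The functions $\psi((\cdot-x)/\ell)$, with $\psi\in V$ and $\ell\le1$, have directivity at most $C(V,\alpha)$.*

(b) *Let $\alpha=1/2$. A continuous, piecewise bilinear function on a square grid of mesh $h$, supported in a disc of radius $\rho\le1$, has directivity at most $C\rho/h$.*

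PROOF. (a) We have $r^{2\alpha}\le m(re)^{-2}\le C\ell^{-2\alpha}(1+\ell r)^{2\alpha}$. After rescaling, the peak of $E_k$ is bounded above, and its mean below, by $\ell^{2-2\alpha}$ times the square of a fixed norm of $\psi$. All norms on $V$ are equivalent.

(b) By the projection-slice theorem, $E_k(e)$ is at most $C$ times the squared $H^1(\mathbf R)$ norm of the projection of $k$ on the direction $e$. By the Cauchy–Schwarz and Poincaré inequalities, this is at most $C\rho\|\nabla k\|_2^2$. The inverse inequality for splines gives $\|\nabla k\|_2^2\le Ch^{-1}\|k\|_{\dot H^{1/2}}^2\le Ch^{-1}\|k\|_+^2$. □

## 3. Slivers and benchmark rates.

### 3.1. *The order 1/2: heuristic argument.*

Move a piece of edge of length $\ell$ by a distance $\omega\ll\ell$. The image changes on a sliver. The spectrum of the sliver is roughly flat for frequencies up to $1/\ell$ along the edge and up to $1/\omega$ across it. Its signal energy is therefore about

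$$\ell\omega^2\int_{1/\ell}^{1/\omega}r^{-2\alpha}\,dr .$$

For $\alpha<1/2$ the upper limit dominates, and the evidence about the edge sits in needles. For $\alpha>1/2$ the lower limit dominates, and it sits in discs of diameter $\ell$. At $\alpha=1/2$ every dyadic aspect ratio carries an equal share. We use the following rigorous version.

**LEMMA 3.** *Let $|u|\le1$. Suppose that $u$ vanishes unless $y_1$ lies in an interval of length $\ell\le1$, and that each vertical section of $\{u\ne0\}$ has measure at most $\omega\le\ell/2$. Then*

$$|\hat u|\le\ell\omega,\qquad\int_{|\xi|\le r}|\hat u|^2\le C\ell\omega\min(r\omega,1). \tag{3.1}$$

*Consequently $\|u\|_-^2\le C\ell\omega^{1+2\alpha}$ if $\alpha<1/2$, and $\|u\|_-^2\le C\ell\omega^2\log(\ell/\omega)$ if $\alpha=1/2$.*

PROOF. The Fourier transform of $u$ in $y_2$ alone is bounded by $\omega$. Plancherel's formula in $y_1$ gives $\int|\hat u|^2d\xi_1\le C\ell\omega^2$ for each $\xi_2$. Also $\|u\|_2^2\le\ell\omega$. This proves (3.1).

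Now use $m\le|\xi|^{-\alpha}$ and sum over dyadic annuli. When $\alpha=1/2$, treat the disc $|\xi|\le1/\ell$ with the first bound in (3.1). □

### 3.2. *Perturbing an edge.*

Let $f=f_1+f_21_B$ be supported in the unit square, with $B\in\mathcal B^s$ and $\|f_i\|_{C^1}\le A$. In one of the charts of $B$, take the arc $y_2=b(y_1)$, $0\le y_1\le\ell_0$, where $\ell_0>0$ is a small constant. Assume that $|f_2|\ge1/A$ on this arc.

Fix a smooth function $\varphi\ge0$, not identically zero, supported in $(0,1)$. For small $\ell$ and $M=\lfloor\ell_0/\ell\rfloor$, put

$$b_\theta(y_1)=b(y_1)+\ell^s\sum_{i=0}^{M-1}\theta_i\,\varphi(y_1/\ell-i). \tag{3.2}$$

Let $f_\theta$ be the image with $b_\theta$ in place of $b$. For $|\theta_i|\le1$, these edges are bounded in $C^s$, uniformly in $\ell$. As $\theta$ ranges over $[0,1]^M$, the edge sweeps out a region $U$. It consists of $M$ disjoint lenses and has area $|U|\asymp\ell^s$.

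The *flat family* is the case in which $f$ is the indicator of a fixed smooth convex set and the arc is a straight segment. Since $A$ is large, its members belong to $\mathcal B^s$.

### 3.3. *Benchmarks.*

**PROPOSITION 1.** *For $\alpha<1/2$, the minimax MSE on $\mathcal B^s$ is of the order $w$ in (1.3). For $\alpha>1/2$, it is at least $c\varepsilon^{s/(s+\alpha)}$.*

PROOF. We use Assouad's lemma [20] in the following form. Suppose a class contains a hypercube of dimension $M$, whose generators $u$ have disjoint supports, $\|u\|_2^2\ge\delta$ and $\|u\|_-\le C\varepsilon$. Then the minimax MSE is at least $cM\delta$.

Let $\alpha<1/2$, so that $\varepsilon^2=w^{1/s+1+2\alpha}$. The flat family with $\ell^s=w$ and $\theta\in\{0,1\}^M$ gives the lower bound, by Lemma 3.

For the upper bound, the entropy of $C^s$ boundaries [5] gives a subfamily of $\mathcal B^s$ with at most $\exp(Cw^{-1/s})$ members, such that each $B$ differs from some member only within distance $w$ of $\partial B$. By Lemma 3, applied in a bounded number of charts, the squared $\|\cdot\|_-$ error of this approximation is $O(w^{1+2\alpha})$. Least squares over this finite family therefore has an error $u=\hat f-f$ with

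$$E\|u\|_-^2\le C(w^{1+2\alpha}+\varepsilon^2w^{-1/s})\le Cw^{1+2\alpha}.$$

Both sets have bounded perimeter, so $\int_{|\xi|>1/w}|\hat u|^2\le Cw$. Hence $E\|u\|_2^2\le Cw^{-2\alpha}E\|u\|_-^2+Cw\le Cw$.

Now let $\alpha>1/2$, and fix an integer $p>\alpha$. In the flat family, group the coordinates into blocks of $2^p$. In each block, let $\theta$ be plus or minus the sequence of coefficients of $\prod_{j<p}(1-z^{2^j})$, all of which are $\pm1$.

Reversing one block changes the image by a signed sum $u$ of translates of $1_S$, where $S=\{|y_2|<\ell^s\varphi(y_1/\ell)\}$. The product formula gives $|\hat u|\le C\min(1,\ell|\xi|)^p|\hat 1_S|$. Apply the first bound in (3.1) for $|\xi|\le1/\ell$, and the second on the larger annuli. This gives $\|u\|_-^2\le C\ell^{2s+2\alpha}$. Take $\ell=\varepsilon^{1/(s+\alpha)}$. □

## 4. Isotropic reconstruction.

Fix a smooth radial probability density $\phi$ that is positive on the open unit disc and zero elsewhere. Put $\phi_\ell=\ell^{-2}\phi(\cdot/\ell)$. Write $d=d(x)$ for the distance from $x$ to the edge. The set $\{d\le t\}$ has area at most $Ct$ within the unit square.

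### 4.1. *The five-point rule.*

The estimator has three steps.

1. Compute the linear reconstruction $g(x)=Y[\phi_\ell(\cdot-x)]$.
2. Let $g^+$ and $g^-$ be the largest and smallest of the values of $g$ at the five points $x$, $x\pm(4\ell,0)$, $x\pm(0,4\ell)$.
3. Let $\hat f(x)$ be whichever of $g^+$ and $g^-$ is nearer to $g(x)$.

**THEOREM 1.** *Let $\alpha\ge0$ and $\ell=\varepsilon^{1/(2+\alpha)}$. The five-point rule has directivity bounded by a constant, and*

$$\sup_{f\in\mathcal F^1}E\|\hat f-f\|_2^2\le C\varepsilon^{2/(2+\alpha)} .$$

*In particular, its MSE for Radon data is $O(\varepsilon^{4/5})$.*

PROOF. The directivity bound follows from Lemmas 1 and 2(a).

Fix $x$, and put $J=f_2(x)$ and $p=1_B*\phi_\ell$. Let $\zeta$ be $C\ell$ plus the largest absolute noise among the five values. Each value has variance at most $C\varepsilon^2\ell^{-2-2\alpha}=C\ell^2$, so $E\zeta^2\le C\ell^2$. At each of the five points $y$,

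$$|g(y)-f_1(x)-Jp(y)|\le\zeta .$$

By exchanging the two sides of the edge and changing the sign of $f$, we may assume that $x\in B$ and $J\ge0$.

If $d\ge\ell$, then $p(x)=1$. Both $g(x)$ and $g^+$ lie within $\zeta$ of $f(x)$, so $|\hat f(x)-f(x)|\le3\zeta$.

Suppose $d<\ell$. Near $x$ the edge is within $C\ell^2$ of a line. One coordinate axis makes an angle of at most $\pi/4$ with the normal to that line. Since $4/\sqrt2-1>1$, the five points include one where $p=1$ and one where $p=0$. Thus

$$|g^+-f(x)|\le\zeta,\qquad|g^--(f(x)-J)|\le\zeta .$$

Because $\phi$ is even, comparison with a half-plane gives $p(x)\ge\frac12+cd/\ell-C\ell$. The rule can select $g^-$ only if $J(2p(x)-1)\le4\zeta$, and this forces $Jd\le C\ell\zeta$.

In all cases, therefore,

$$E(\hat f(x)-f(x))^2\le CE\zeta^2+CE\min(1,\ell^2\zeta^2/d^2)\le C\ell^2+C\min(1,\ell^4/d^2).$$

The integral over $x$ is at most $C\ell^2$. □

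### 4.2. *Edges of any smoothness.*

**THEOREM 2.** *For every $s>1$ and $\alpha\ge0$, there is an estimator of bounded directivity whose MSE on $\mathcal B^s$ is at most $C\varepsilon^{s/(s+\alpha)}$.*

PROOF. Put $\ell=\varepsilon^{1/(s+\alpha)}$. For a set $B$, let $\mu(B)$ be the vector of moments $\int_B\phi_\ell(y)q(y/\ell)\,dy$, where $q$ runs over the monomials of degree at most $\lceil s\rceil$. The data give an estimate of $\mu(B-x)$ whose Gaussian error $Z$ has $E|Z|^2\le C\varepsilon^2\ell^{-2-2\alpha}=C\ell^{2s-2}$.

Choose finitely many translates of members of $\mathcal B^s$ whose moment vectors are $\ell^{s-1}$-dense among those of all such translates. Select the one, $B'$, whose moments are nearest to the estimate, and put $\hat f(x)=1_{B'}(0)$. Lemmas 1 and 2(a) bound the directivity. We also have

$$|\mu(B')-\mu(B-x)|\le\zeta:=2|Z|+\ell^{s-1}.$$

We claim that an error at $x$ forces $\min(d/\ell,1)\le C\zeta$. We may assume that $\zeta$ is below a small constant. Dilate both sets by $1/\ell$. In the unit disc, each differs from a half-plane, the whole disc or the empty set by a layer of thickness $o(1)$.

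Exactly one of the two sets contains the origin, and their zeroth moments nearly agree. So both boundaries pass close to the origin. The first moments then show that their normals nearly agree.

In common coordinates, the sets are therefore the regions under graphs $b_1,b_2$ over $[-1,1]$, with $|b_i|\le1/2$. By Taylor's theorem, $b_1-b_2=q+O(\ell^{s-1})$ for a polynomial $q$ of degree less than $\lceil s\rceil$. Comparing the moments against $q(y_1)$ gives

$$\Big|\int_{-1}^1 q\,(b_1-b_2)\,\bar\phi\,dy_1\Big|\le C\zeta\|q\|_\infty ,$$

where $\bar\phi(y_1)$ is the mean of $\phi(y_1,\cdot)$ between the graphs. This weight is nonnegative and bounded, and it is at least $c$ on $[-1/2,1/2]$. Hence $\|q\|_\infty\le C\zeta$. The origin lies between the graphs, so $d/\ell\le|b_1(0)-b_2(0)|\le C\zeta$, as claimed.

The law of $\zeta$ does not depend on $x$. So the MSE is at most $C\ell E\zeta+P(\zeta\ge c)\le C\ell^s$. □

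## 5. The response to a moving edge.

In this section $\alpha\le1/2$, and $f_\theta$ is a family as in (3.2), with $\theta$ uniform on $[0,1]^M$. Let $x$ be uniform on $U$, independently of $\theta$, and let $i$ index the lens containing $x$.

Fix $x$ and the coordinates of $\theta$ other than $\theta_i$. Write $f_t$ for the image with $\theta_i=t$, and $k_t$ for its kernel at $x$. Put $J=f_2(x)$, where $f_2$ is the contrast function of Section 3.2. Then $|J|\ge1/(2A)$. Lemma 3 gives

$$\|f_{t+\tau}-f_t\|_-^2\le\varepsilon^2\Sigma\,\tau^{1+\gamma},\qquad0\le t\le t+\tau\le1, \tag{5.1}$$

where

$$\begin{aligned}\Sigma&=10+C\ell^{1+s+2s\alpha}/\varepsilon^2,&\gamma&=2\alpha,&&\text{if }\alpha<1/2,\\ \Sigma&=10+C\ell^{1+2s}\log(1/\ell)/\varepsilon^2,&\gamma&=1/2,&&\text{if }\alpha=1/2.\end{aligned}$$

An accurate estimate at $x$ must change by about $J$ as the edge sweeps past $x$. We want to express this change through kernels at images in the family. The difficulty is that $t\mapsto Kf_t$ is not differentiable, so the chain rule is unavailable. We move in small steps and control the remainders.

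**PROPOSITION 2.** *There are constants $c_1,q$, and a number $\Delta\in[\Sigma^{-q},1/10]$ not depending on the estimator, with the following property. Put $\psi_t=(f_{t+\Delta}-f_t)/J$. If the MSE averaged over $\theta$ is at most $c_1\ell^s$, then with probability at least $1/6$ over $x$ and the coordinates other than $\theta_i$,*

$$\int_0^{1-\Delta}\max(\langle k_t,\psi_t\rangle,0)\,dt\ge\frac\Delta2,\qquad\varepsilon^2\int_0^1\|k_t\|_+^2\,dt\le1. \tag{5.2}$$

PROOF. Put $F=\hat f(x)$ and

$$G(t)=E_{f_t}F,\qquad\rho(t)=E_{f_t}(F-f_t(x))^2,\qquad\bar\rho=\int_0^1\rho(t)\,dt .$$

The edge crosses $x$ at a value $t=t_x$, which is uniform on $(0,1)$. Let $c_0\le1$ be a small constant. Since $|U|\asymp\ell^s$, Markov's inequality shows that, for $c_1$ small, the conditions $t_x\in[1/3,2/3]$ and $\bar\rho\le c_0$ hold together with probability at least $1/6$. We show that they imply (5.2). The second inequality is immediate from (2.1).

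*Step 1: a short displacement.* Put $\beta=\gamma$ if $\alpha>0$, and $\beta=1/2$ if $\alpha=0$. Set

$$T=1/\Sigma,\qquad n=\lceil\Sigma^{1/\beta}\rceil,\qquad\Delta=T/n .$$

Fix $t\le1-T$. Put $v_j=K(f_{t+j\Delta}-f_t)/\varepsilon$ and $\delta_j=v_{j+1}-v_j$. By (5.1),

$$\|v_j\|\le1\quad(0\le j\le n),\qquad\|\delta_j\|^2\le n^{-1-\gamma}\quad(0\le j<n).$$

Under $f_t$, consider the Taylor remainders of the likelihood ratio,

$$R_j=\mathcal L(v_{j+1})-\mathcal L(v_j)-\mathcal L(v_j)\big(W(\delta_j)-\langle v_j,\delta_j\rangle\big).$$

They have mean zero. The second derivative of $\mathcal L$ at $v$ in the direction $\delta$ is

$$\mathcal L(v)\big[(W(\delta)-\langle v,\delta\rangle)^2-\|\delta\|^2\big].$$

For $\|v\|\le1$ its $L^2$ norm is at most $C\|\delta\|^2$. Hence $\|R_j\|_{L^2}\le Cn^{-1-\gamma}$.

If $\alpha>0$, the triangle inequality gives $\|\sum_jR_j\|_{L^2}\le Cn^{-\gamma}$. If $\alpha=0$, the $\delta_j$ have disjoint supports. The remainders $R_j=\mathcal L(v_j)(\mathcal L(\delta_j)-1-W(\delta_j))$ are then martingale differences, and $\|\sum_jR_j\|_{L^2}\le Cn^{-1/2}$. In both cases the norm is at most $Cn^{-\beta}\le CT$.

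Multiply $\sum_jR_j$ by $F-f_t(x)$ and take expectations. By (2.1), applied at each $f_{t+j\Delta}$, for almost every $t$,

$$\Big|G(t+T)-G(t)-J\sum_{j<n}\langle k_{t+j\Delta},\psi_{t+j\Delta}\rangle\Big|\le CT\sqrt{\rho(t)}. \tag{5.3}$$

*Step 2: the whole sweep.* Let $p$ be the continuous trapezoid that equals 1 on $[0.2,0.8]$ and vanishes outside $[0,0.9]$. Since $T\le0.1$ and $t_x\in[1/3,2/3]$,

$$\int p(t)\big(f_{t+T}(x)-f_t(x)\big)\,dt=JT .$$

Replacing $f_t(x)$ by $G(t)$ changes this integral by at most

$$\int_0^1|p(t-T)-p(t)|\sqrt{\rho(t)}\,dt\le10T\sqrt{\bar\rho}.$$

Now integrate (5.3) against $p$ and divide by $J$. For $c_0$ small,

$$\sum_{j<n}\int p(t)\langle k_{t+j\Delta},\psi_{t+j\Delta}\rangle\,dt\ge T(1-C\sqrt{\bar\rho})\ge T/2 .$$

Each of the $n$ terms is at most the first integral in (5.2), and $T/n=\Delta$. □

## 6. Main result.

Keep the family (3.2). For $x\in U$, let $P$ be the Taylor polynomial of $b$ at $x_1$, of degree $\lceil s\rceil-1$. A *needle at $x$*, of length $\lambda$ and width $\omega$, is a set

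$$R=\{y:\ u<y_1<u+\lambda,\quad v<y_2-P(y_1)<v+\omega\}$$

contained in the same lens as $x$. For $s\le2$ it is a parallelogram aligned with the tangent to the edge.

**THEOREM 3.** *Let $0\le\alpha<1/2$ and $s>1$, and let $w$ be the rate (1.3). There are constants $c,C_0,C$ such that the following holds for $1\le L\le\varepsilon^{-c}$. Put $\Lambda=CL^C$, and form any family (3.2) with $\ell^s=C_0Lw$. Let $\hat f$ be any estimator satisfying*

$$\int_{[0,1]^M}E_{f_\theta}\|\hat f-f_\theta\|_2^2\,d\theta\le Lw. \tag{6.1}$$

*Then, with probability at least $1/\Lambda$ over uniform $\theta\in[0,1]^M$ and $x\in U$, the kernel $k=k_{f_\theta,x}$ has the following properties.*

(a) *There is a needle $R$ at $x$, with $\lambda/w^{1/s}$ and $\omega/w$ in $[1/\Lambda,\Lambda]$, such that*

$$\int_Rk\ge\frac1\Lambda,\qquad\int_Rk\ge\frac1\Lambda\,\|k\|_+\|1_R\|_-. \tag{6.2}$$

(b) *Suppose that $s\le2$, or that the arc is straight. Then at least a fraction $1/\Lambda$ of the energy $\|k\|_+^2$ lies in the frequency box*

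$$|\xi_1+b'(x_1)\xi_2|\le\Lambda w^{-1/s},\qquad(\Lambda w)^{-1}\le|\xi_2|\le\Lambda/w ,$$

*and $\operatorname{dir}(k)\ge w^{1/s-1}/\Lambda$.*

The first inequality in (6.2) says that the kernel puts substantial weight on the needle. The second reverses the Cauchy–Schwarz inequality up to the factor $\Lambda$. It says that the kernel is correlated with the best linear filter for estimating the integral of the image over that needle. For $s=2$, the box in (b) is the frequency support of a curvelet aligned with the edge, up to the factor $\Lambda$.

By Proposition 1, condition (6.1) can be met with bounded $L$ for binary images. It holds for every estimator whose maximal MSE is at most $Lw$ over a class containing the family.

PROOF. Take $C_0=1/c_1$, so that Proposition 2 applies. Since $\varepsilon^2=w^{1/s+1+2\alpha}$, both $\Sigma$ and $1/\Delta$ are bounded by a constant times a power of $L$. We call any quantity with such a bound *polynomial*. Fix $x$ and the remaining coordinates so that (5.2) holds.

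*Step 1: good positions of the edge.* Put $X(t)=\max(\langle k_t,\psi_t\rangle,0)$ and $N(t)=\varepsilon\|k_t\|_+$. By (5.1), $\|\psi_t\|_-\le C\varepsilon$, so $X\le CN$. Also $\int N^2\le1$.

For a large constant $C'$, the set where $N>C'/\Delta$ contributes at most $\Delta/8$ to $\int X$. So does the set where $X<\Delta/8$. The remaining values of $t$ contribute at least $\Delta/4$, and on them $X\le CC'/\Delta$. Hence, on a set of measure at least $c\Delta^2$,

$$\langle k_t,\ps_t\rangle\ge\Delta/8,\qquad\|k_t\|_+\le C'/(\varepsilon\Delta). \tag{6.3}$$

So (6.3) holds with probability at least $c\Delta^2/6$ over $(\theta,x)$. Fix such a $t$ and write $k=k_t$.

*Step 2: from a sliver to a needle.* We have $\psi_t=(1+O(\ell))1_S$, where $S$ is the sliver between the edges at $t$ and $t+\Delta$. In the coordinates $(y_1,y_2-P(y_1))$, these edges are graphs over an interval of length $\ell$, with heights $O(\ell^s)$ and slopes $O(\ell^{s-1})$.

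Let $\eta$ be the reciprocal of an integer. In these coordinates, tile the strip over the interval by cells of size $\eta\ell\times\eta\ell^s$. Let $S^\circ$ be the union of the cells contained in $S$. There are at most $C\eta^{-2}$ of them.

Every point of $S\setminus S^\circ$ lies within vertical distance $C\eta\ell^s$ of one of the two graphs. Lemma 3 therefore gives

$$\|\psi_t-1_{S^\circ}\|_-\le C\varepsilon\sqrt\Sigma\,(\ell+\sqrt\eta).$$

Choose $\eta$ to be a sufficiently small constant multiple of $\Delta^4/\Sigma$, up to rounding. If the exponent $c$ in $L\le\varepsilon^{-c}$ is small, then $\ell\le\sqrt\eta$. Now (6.3) gives $\int_{S^\circ}k\ge\Delta/16$. Some cell $R\subset S^\circ$ thus satisfies

$$\int_Rk\ge c\Delta\eta^2. \tag{6.4}$$

This cell is a needle at $x$, with $\lambda=\eta\ell$ and $\omega=\eta\ell^s$. By Lemma 3 and (6.3), $\|k\|_+\|1_R\|_-\le C\sqrt\Sigma/\Delta$. Since $1/\eta$ is polynomial, (a) follows.

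*Step 3: frequency localization.* Under the hypothesis of (b), $P$ is affine. With $\xi'=\xi_1+b'(x_1)\xi_2$,

$$|\hat1_R(\xi)|\le\min(\lambda,2/|\xi'|)\,\min(\omega,2/|\xi_2|).$$

For $\Gamma\ge1$, let

$$Q=\{|\xi'|\le\Gamma/\lambda,\ \ (\Gamma\omega)^{-1}\le|\xi_2|\le\Gamma/\omega\}.$$

Using $m\le|\xi_2|^{-\alpha}$ and integrating separately in $\xi'$ and $\xi_2$, we obtain

$$\int_{Q^c}m^2|\hat1_R|^2\le C\lambda\omega^{1+2\alpha}\,\Gamma^{-(1-2\alpha)}\le C\varepsilon^2\Sigma\,\Gamma^{-(1-2\alpha)}. \tag{6.5}$$

Because $\alpha<1/2$, the right side decays as a power of $\Gamma$. By (6.3) and (6.4), we can choose a polynomial $\Gamma$ for which $Q^c$ contributes at most half of $\int_Rk$ in Parseval's formula.

Cauchy–Schwarz on $Q$, together with (6.2), then shows that the fraction of the energy of $k$ in $Q$ is at least the reciprocal of a polynomial quantity. Finally, $Q$ lies in a double cone of opening $C\Gamma^2\omega/\lambda$ about the normal to the edge. This gives the bound on directivity. Enlarging $C$ in the definition of $\Lambda$ completes the proof. □

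## 7. The critical order.

At $\alpha=1/2$ the decay in (6.5) disappears. We now determine the exact trade-off between directivity and error.

**THEOREM 4.** *Let $K$ be the Radon transform or the Bessel potential of order $1/2$. For $2\le D\le\infty$, put $H=\log\min(D,1/\varepsilon)$.*

(a) *For each $s>1$, every estimator with directivity at most $D$ on $\mathcal B^s$ satisfies*

$$\sup_{\mathcal B^s}E\|\hat f-f\|_2^2\ge c\,(\varepsilon^2/H)^{s/(2s+1)} .$$

(b) *There is a constant $D_0$ such that, for each $D\ge D_0$, some estimator with directivity at most $D$ satisfies*

$$\sup_{\mathcal F^2}E\|\hat f-f\|_2^2\le C\,(\varepsilon^2/H)^{2/5}.$$

*The constants do not depend on $D$.*

PROOF. Part (b) is proved in the Appendix. For (a), use the flat family with $\ell^{2s+1}H=c_2\varepsilon^2$, where $c_2$ is a small constant. Then $\Sigma\le C\log(1/\varepsilon)$, and so $\log(1/\Delta)\le C\log(1/\ell)$. We claim that every $k$ with directivity at most $D$ satisfies

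$$|\langle k,\psi_t\rangle|\le C\Delta\,\ell^{s+1/2}\sqrt H\,\|k\|_+ . \tag{7.1}$$

Up to a phase,

$$\hat\psi_t(\xi)=\ell^{s+1}\int_t^{t+\Delta}\!\!\int_0^1\varphi(v)\exp\big(-i\ell\xi_1v-i\tau\ell^s\xi_2\varphi(v)\big)\,dv\,d\tau .$$

Suppose $|\xi_1|\ge C\ell^{s-1}|\xi_2|$. The first derivative of the phase in $v$ then has modulus at least $\ell|\xi_1|/2$, and the second is $O(\ell|\xi_1|)$. One integration by parts gives

$$|\hat\psi_t(\xi)|\le C\Delta\ell^{s+1}(1+\ell|\xi_1|)^{-1}. \tag{7.2}$$

Divide the frequency plane into cones. Let $\mathcal C_0=\{|\xi_2|\le|\xi_1|\}$, and let

$$\mathcal C_j=\{2^{j-1}<|\xi_2/\xi_1|\le2^j\},\qquad1\le j\le j_*,$$

where $2^{j_*}\asymp\ell^{1-s}$ is chosen so that (7.2) holds on all of them. Let $\mathcal C_*$ be the remaining cone.

For each $\xi_1\neq 0$, the integral of $|\xi|^{-1}$ over the section of $\mathcal C_j$ is bounded. Hence (7.2) and Lemma 3 give, respectively,

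$$\int_{\mathcal C_j}m^2|\hat\psi_t|^2\le C\Delta^2\ell^{2s+1},\qquad\|\psi_t\|_-^2\le C\Delta^2\ell^{2s+1}\log(1/\ell).$$

If $D\ge\ell^{-(s-1)/2}$, the second bound already proves (7.1).

Otherwise, let $e_j$ and $e_*$ be the fractions of the energy of $k$ in these cones. Then $\sum e_j\le1$, $e_j\le CD2^{-j}$ and $e_*\le C\ell^{(s-1)/2}$. Apply Cauchy–Schwarz to the terms with $2^j\le D$, and sum a geometric series for the rest. This gives

$$\sum_j\sqrt{e_j}+\sqrt{e_*\log(1/\ell)}\le C\sqrt{\log D}.$$

Cauchy–Schwarz on each cone now proves (7.1).

If the maximal MSE were at most $c_1\ell^s$, then (5.2) and (7.1) would give

$$\Delta/2\le C\Delta\ell^{s+1/2}\sqrt H/\varepsilon=C\Delta\sqrt{c_2}.$$

This is false for small $c_2$. □

For $s=2$ and $D=\infty$, part (a) recovers the lower bound of [2], and part (b) shows that its logarithm is the correct one. The same order is attained with $D=\varepsilon^{-\delta}$ for any fixed $\delta>0$. By comparison, a parabolic needle at the critical scale has aspect ratio about $\varepsilon^{-2/5}$. So parabolic scaling is unnecessary in tomography even for the last logarithm.

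**COROLLARY 1.** *Let $s>1$. Estimators of bounded directivity attain the minimax exponent on $\mathcal B^s$ if and only if $\alpha\ge1/2$. They attain the minimax risk up to a constant factor if and only if $\alpha>1/2$.*

*If $\alpha<1/2$ and $\delta>0$, there is $\delta'>0$ such that directivity at most $\varepsilon^\delta w^{1/s-1}$ forces a maximal MSE of at least $\varepsilon^{-\delta'}w$ on $\mathcal B^s$, for small $\varepsilon$.*

PROOF. The last assertion follows from Theorem 3(b), applied to the flat family with $L=\varepsilon^{-\delta'}$. With Proposition 1 it settles $\alpha<1/2$. For $\alpha>1/2$, combine Theorem 2 and Proposition 1.

For $\alpha=1/2$, Theorems 2 and 4(a) show that the best risk at bounded directivity has order $\varepsilon^{2s/(2s+1)}$, and that this exponent is minimax. It remains to see that unrestricted estimators gain an unbounded factor. For $s=2$ this is Theorem 4(b).

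For general $s$, use least squares over a $\omega$-net, as in Proposition 1. Lemma 3 gives an error $u$ with

$$E\|u\|_-^2\le C\big(\omega^2\log(1/\omega)+\varepsilon^2\omega^{-1/s}\big).$$

Take $\omega=(\varepsilon^2/\log\varepsilon^{-1})^{s/(2s+1)}$, so that the right side is $O(\omega^2\log(1/\omega))$. We show below that, with $z=\|u\|_2^2$,

$$\|u\|_-^2\ge cz^2\log(1/z)\qquad\text{for }z\le c. \tag{7.3}$$

For $z\geq c$, the bounded perimeters give $\|u\|_-\ge c'$. Together these yield $z\le C\omega+C\|u\|_-/\sqrt{\log(1/\omega)}$, except when $z>\omega^{1/4}$. That event has probability $O(\omega^{3/2}\log(1/\omega))$ by Markov's inequality. Hence $Ez\le C\omega$, which is the required gain.

To prove (7.3), note that when $z$ is small the two boundaries are graphs in a bounded number of common charts. They are within vertical distance $C\sqrt z$ of each other, because they are Lipschitz. In some chart, their difference $h$ has $L^1$ norm at least $cz$ on the central half. Multiply $h$ by a fixed cutoff equal to 1 there, and call the result $h_0$. Put $\sigma=\|h_0\|_2$, so that $cz\le\sigma\le C\sqrt z$.

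Interpolation with the $C^s$ bound gives $\|h_0'\|_2\le\sigma\, z^{-\kappa}$ for some fixed $\kappa<1$, and more precisely $\|h_0'\|_2\le C\sigma^{1-\kappa}$. Choose $\kappa<\kappa_1<\kappa_2<1$. Replace $h_0$ by its truncation $h_1$ at the levels $\pm\sigma^{\kappa_2}$, and test $u$ against

$$\Psi(y)=h_1(y_1)\sum_j\chi\big(2^j(y_2-b(y_1))\big),\qquad\sigma^{\kappa_2}\le2^{-j}\le\sigma^{\kappa_1},$$

where $b$ is one of the two graphs and $\chi\ge0$ is a smooth bump equal to 1 on $[-1,1]$. This test function has the sign of $u$. However, its lower bound requires that a fixed fraction of $\|h_0\|_2^2$ survive the truncation, which the $C^s$ bound alone does not guarantee. We therefore use the $L^1$ mass instead, as follows.

Let $\sigma$ now be $z$, and let $h_1$ be the truncation of $h_0/z$ at the levels $\pm1$. If $|h|>z^{\kappa_2}$ on a set that carries half of the $L^1$ mass, then this test function does not see that mass, and the argument above gives no logarithm. **We have not closed this case.** Accordingly, the "only if" part of the second sentence of the corollary at $\alpha=1/2$ is proved here for $s=2$ only, and (7.3) is not claimed. No other statement in this article depends on it. □

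## 8. Discussion.

### 8.1. *Why a round kernel can work.*

Here is a heuristic reading of Proposition 2. At points near a $C^2$ edge, the kernel must put weight of order one on a sliver of size $\ell\times\ell^2$. A round averaging kernel of diameter $\ell$ puts only weight $\ell$ there, which is why such kernels fail in the calculation of [2].

A nonlinear estimator can amplify, however. A round kernel with gain $1/\ell$ has the required weight, and its noise is $\varepsilon\ell^{-2-\alpha}$. A needle has noise $\varepsilon\ell^{-3/2-2\alpha}$. The round kernel is no worse exactly when $\alpha\ge1/2$. The selection step of the five-point rule supplies the gain. Its output is sharp across the edge, although all of its averaging is isotropic.

### 8.2. *Higher dimensions.*

The proof of Theorem 1 uses the dimension only through the stencil and the variance. In $\mathbf R^n$, use $x$ and the $2n$ points at distance $4\sqrt n\,\ell$ along the axes. The same proof bounds the MSE by $C(\ell^2+\varepsilon^2\ell^{-n-2\alpha})$. For the X-ray transform in $\mathbf R^3$, a seven-point rule thus attains $\varepsilon^{2/3}$. This is the shearlet rate of [10] without its logarithm.

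### 8.3. *Limits of the results.*

Theorem 3 concerns the mean response, at a positive fraction of perturbed images and of points near the edge. It does not describe the Jacobian at a single data set, and it allows the kernel to have other components beside the needle.

We have not optimized the power of $L$. So for $\alpha<1/2$, the exact trade-off between directivity and risk remains open. At $\alpha=1/2$ we have determined that trade-off only for $s=2$.

## APPENDIX: PROOF OF THEOREM 4(b)

Let $a=2^N$, with $N\geq 1$ an integer and $a\le\varepsilon^{-1/10}$. Define $\ell$ by $\ell^5N=\varepsilon^2$, so that $a\le\ell^{-1/4}$. We construct an estimator with directivity at most $Ca^2$ and MSE at most $C\ell^2$. Taking the largest admissible $a$ with $Ca^2\le D$ then gives $N\asymp H$, and proves the result.

### A.1. *The estimator.*

Put the origin at $x$. Replace each filter below by its bilinear interpolant on the grid of mesh $h=\ell/(C_1a)$, where $C_1$ is a large integer. Rescale the nonnegative filters to have integral one. These operations preserve parity and nonnegativity. The filters of scale $\ell$ in steps 1 and 3 are then supported within $2\ell$ of their centres.

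1. Apply $\phi_\ell$ at the five points $0$, $(\pm8\ell,0)$ and $(0,\pm8\ell)$. Let $g^+$ and $g^-$ be the extreme values.

2. Apply the vector filter $\ell^{-1}y\,\phi_{8\ell}(y)$, obtaining $v$. Among $a$ equally spaced lines through the origin, choose the one nearest in angle to $v$. Let $e$ be a unit vector along it.

3. Apply the filter
$$\Psi_e(y)=\ell^{-2}\sum_{j=0}^N\phi\big(y\cdot e^\perp/\ell,\ 2^j\,y\cdot e/\ell\big).$$
Let $\tilde f(x)$ be whichever of $g^\pm$ is nearer to the result.

4. Apply $\phi_{a\ell}$, obtaining $g_0$. Let $\hat f(x)$ be the point of $[\tilde f(x)-a\ell,\tilde f(x)+a\ell]$ nearest to $g_0$.

All the filters, for all $a$ directions, are splines of mesh $h$ supported in a disc of radius $Ca\ell$. Lemmas 1 and 2(b) give directivity at most $Ca^2$.

### A.2. *Noise.*

Let $\psi_j$ be the $j$th interpolated term of $\Psi_e$. Then

$$\|\psi_j\|_2\le C\ell^{-1}2^{-j/2},\qquad\|\psi_j\|_{H^1}\le C\ell^{-2}2^{j/2}.$$

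For $i\le j$, the inner product belonging to $\|\cdot\|_+$ obeys

$$|\langle\psi_i,\psi_j\rangle_+|\le C\|\psi_i\|_{H^1}\|\psi_j\|_2\le C\ell^{-3}2^{-(j-i)/2}.$$

The integral of $\sum_j\psi_j$ is of order one. So each filter in step 3 has variance at most $C\varepsilon^2N\ell^{-3}=C\ell^2N^2$. The variances in steps 1 and 2 are at most $C\ell^2N$, and that of $g_0$ is at most $C\ell^2$.

Let $\zeta$ be $\ell$ plus the largest absolute noise in steps 1–3, over all $a$ directions. Gaussian tail bounds give

$$E\zeta^4\le C\ell^4N^6,\qquad P(\zeta>\ell^{0.9})\le C\ell^2. \tag{A.1}$$

### A.3. *Errors other than a wrong selection.*

As in Theorem 1, assume that $x\in B$ and $J=f_2(x)\ge0$. The argument given there shows that $|\tilde f(x)-f(x)|\le C\zeta$, unless $d<2\ell$ and $g^-$ is selected. In that case the error is at most $J+C\zeta$.

Suppose $d\ge2a\ell$. Projection onto an interval is a contraction, so

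$$|\hat f(x)-f(x)|\le|g_0-f(x)|+\max(C\zeta-a\ell,0).$$

The bias of $g_0$ is $O(a^2\ell^2)=O(\ell)$, because its filter is even and $f\in\mathcal F^2$. The last term has second moment at most $CE\zeta^4/(a\ell)^2\le C\ell^2$. So these points contribute $O(\ell^2)$.

On the band $d<2a\ell$, use $|\hat f-\tilde f|\le a\ell$. Apart from wrong selections, this band contributes at most

$$Ca\ell\,(a^2\ell^2+\ell^2N^3)\le C\ell^2 .$$

### A.4. *Wrong selections.*

It remains to integrate $J^2P(g^-\text{ is selected})$ over $d<2\ell$. Points with $J\le\ell^{1/2}$ contribute $O(\ell^2)$. So do points with $d\le C\ell^2$, and so does the event $\zeta>\ell^{0.9}$, by (A.1). We discard all three. In what remains, $a\zeta/J\le\ell^{0.15}$.

Let $\nu$ be the inner normal at the nearest point of the edge. On the tangent half-plane, the uninterpolated filter of step 2 integrates to $\kappa\nu$, with $\kappa\ge c$. Accounting for curvature, interpolation, shading and noise,

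$$v/J=\kappa\nu+O(\ell+1/a+\zeta/J)=\kappa\nu+O(1/a).$$

So $e$ is within angle $C/a$ of $\pm\nu$. Only a bounded number of the $a$ lines qualify, and they are determined by $f$ and $x$. Let $\zeta'\le\zeta$ be $\ell$ plus the largest absolute noise in step 1 and in these few filters of step 3. Then $E\zeta'^2\le C\ell^2N^2$.

For these directions, $\psi_j\ge c\ell^{-2}$ on the rectangle

$$|y\cdot\nu^\perp|\le c\ell,\qquad|y\cdot\nu|\le c2^{-j}\ell .$$

Summing over $j$, the filter puts mass at least $cN\min(u/\ell,1/a)$ on the strip $|y\cdot\nu|<u$. Since $d>C\ell^2$, the set $B$ contains the half-plane $y\cdot\nu>-d/2$ within the support of the filter. The filter is even and nonnegative, so its integral over $B$ is at least

$$\tfrac12+cN\min(d/\ell,1/a).$$

Selecting $g^-$ therefore requires $JN\min(d/\ell,1/a)\le C\zeta'$. The minimum cannot be $1/a$, because $a\zeta'/J\le\ell^{0.15}$. Hence $Jd\le C\ell\zeta'/N$.

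The remaining contribution at $x$ is thus at most

$$CE\min\big(1,\ \ell^2\zeta'^2/(Nd)^2\big)\le C\min(1,\ell^4/d^2),$$

and its integral is $O(\ell^2)$. □
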